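# On-Policy Adaptive Learning for Team Markov Games: How Much Dissent Must a Convention Forgive?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In coordinated Q-learning, a team estimates the values of a Markov game while biased adaptive play (BAP) selects among the best joint actions. We ask how robust this selection must be for the values to be learned on-policy, by SARSA. Suppose that each player keeps to a near-optimal joint action whenever at most $f$ entries of its sample differ from it. BAP itself is the case $f=0$. For $N\ge3$ players, we prove that the resulting algorithm can be tuned to converge in every communicating team Markov game *if and only if $f\ge N$*. Below this threshold, a team that explores forever can still reject the optimal joint action forever, however large its samples and its memory. From the threshold on, it learns the optimal values and settles on a single optimal equilibrium with probability 1.

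---

A team that is learning a Markov game must keep trying joint actions that it believes to be inferior. If its members coordinate by observing one another, each such trial also enters the record on which their agreement rests. An off-policy learner can ignore the resulting confusion, since its update does not use the next action. An on-policy learner charges that confusion to the action that preceded it.

Young [13] introduced adaptive play, in which players respond to samples of the recent past. Wang and Sandholm [10] added a bias toward recently played optimal joint actions and paired the resulting mechanism, BAP, with model-based learning. Melo and Ribeiro [7] paired it with Q-learning, obtaining coordinated Q-learning (CQL). Chapman et al. [3] combined adaptive play with the estimation of noisy rewards in repeated games. None of these methods bootstraps from the joint action that is played next.

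Singh et al. [9] proved that SARSA converges under policies that are greedy in the limit with infinite exploration (GLIE). Orseau and Armstrong [8] and El Mhamdi et al. [5] studied how external interruptions bias learners, and noted that SARSA is exposed to them. Recently, Martucci et al. [6] obtained guarantees for decentralized Expected SARSA, building on [1]. Their players hold their policies fixed over long batches, explore at a constant rate, and reach $\epsilon$-greedy equilibria that need not be optimal.

Melo and Ribeiro [7, Section 4] argue informally that SARSA cannot be used with BAP, because coordination needs accurate values and accurate on-policy values need coordination. We prove that the combination does fail, but for a different reason, and we determine the exact point at which the failure disappears. Our question is: *how many dissenting entries must a player be willing to overlook in its sample?*

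One entry might seem enough, since exploratory plays become isolated as exploration decays. The answer is $N$. If players explore independently with probability $p$, a joint action that differs from the team's convention in every component is tried at a rate of order $p^N$. A convention that forgives $f$ entries can collapse at a rate of order $p^{f+1}$. When $f<N$, a fixed share of the evidence about that joint action may therefore be collected during collapses. When $f\ge N$, that share vanishes. The circularity described in [7] is resolved by counting how often the team has to coordinate anew, which needs no convergence rate for the values.

Section 1 fixes the model and the coordination mechanism. Section 2 gives the algorithm and proves convergence for $f\ge N$. Section 3 constructs games on which it fails for $f<N$, and Section 4 discusses the scope of the results.

## 1 Team Markov games and conventions

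### 1.1 Team Markov games

Let $\Gamma=(N,\mathcal X,(\mathcal A^k),\mathsf P,r,\gamma)$ be a finite team Markov game with $N\ge2$ players, joint action set $\mathcal A=\times_k\mathcal A^k$, common reward $r(i,a,j)$ and discount factor $0<\gamma<1$. Its optimal values satisfy

$$Q^*(i,a)=\sum_j\mathsf P_a(i,j)\,[r(i,a,j)+\gamma V^*(j)],\qquad V^*(i)=\max_aQ^*(i,a).$$

We write $\mathbf{opt}(i)=\arg\max_aQ^*(i,a)$, and $\|\cdot\|$ for the maximum norm.

The game is *communicating* if each state can be reached from each other state under some sequence of joint actions. It is *uniformly recurrent* if each state is reached within a fixed number of steps with probability bounded away from zero, from any state and whatever the players do.

### 1.2 Biased adaptive play

Each state has a nonempty *bias set* $D\subseteq\mathcal A$ and a *history*, which lists the last $m$ joint actions played there. Player $k$ samples $K$ entries of the history, uniformly without replacement and independently of the other players. As in [7], we assume throughout that $m\ge K(N+2)$. BAP consists of two rules.

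- **(B1)** If all sampled entries have the same reduced action $a^{-k}$ and at least one belongs to $D$, play the $k$th component of the most recent sampled member of $D$.
- **(B2)** Otherwise, give each $b\in\mathcal A^k$ one point for every sampled entry $a$ with $(a^{-k},b)\in D$. Choose uniformly among the actions with the most points.

An entry $a$ is *blank* for player $k$ if no member of $D$ has reduced action $a^{-k}$. A player whose sampled entries are all blank may choose any action.

### 1.3 Forgiving dissent

Fix an integer $0\le f<K/2$. The mechanism $\mathrm{BAP}_f$ first tries the following rule, and uses (B1) and (B2) when it does not apply.

- **(B0)** If some $d\in D$ fills at least $K-f$ entries of the sample, play $d^k$.

For $f=0$ this is a special case of (B1), so $\mathrm{BAP}_0$ is BAP. We write $[d]$ for the history consisting of $m$ copies of $d$.

For $1\le R\le K$, call the mechanism *$R$-stable* if it prescribes $d$ whenever $d\in D$ and fewer than $R$ entries of the history differ from $d$. By (B0), $\mathrm{BAP}_f$ is $(f+1)$-stable for every bias set. For a singleton $D=\{d\}$ it is even $K$-stable, since one sampled copy of $d$ then leads to $d^k$ under each of the three rules. Measuring stability by the number of mistakes needed to leave a convention goes back to the resistances of [13].

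## 2 The coordinated SARSA algorithm

All players observe states, joint actions and rewards, so they hold the same table $Q_t$. Below, $O(\cdot)$ bounds along a trajectory hold with probability 1 (w.p.1), possibly with random constants. Constants named $c$, $C$ or $\delta$ are deterministic.

We repeatedly use a form of Lévy's extension of the Borel–Cantelli lemma.

**Lemma 2.1.** *Let $(\mathcal G_u)$ be a filtration, let $\ell\ge1$ be fixed, and let $E_u\in\mathcal G_{u+\ell}$. Then, w.p.1,*

$$\sum_{u\le\nu}\mathbf 1_{E_u}=(1+o(1))\sum_{u\le\nu}\mathbb P[E_u\mid\mathcal G_u]+O(1).$$

**Proof** The case $\ell=1$ is [12, Section 12.15]. Apply it to each residue class modulo $\ell$. □

### 2.1 Learning the game

On the first $m$ visits to a state, the players act uniformly at random. On visit $\nu>m$, each player independently *explores* with probability

$$p_\nu=\nu^{-\kappa},\qquad 0<\kappa<1/N.$$

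An exploring player chooses uniformly from its actions. The others follow $\mathrm{BAP}_f$.

Let $Z_t=(X_t,A_t)$, and start from $Q_0=Q_1\equiv0$ and $n_0=n_1\equiv1$. Once $A_t$ is chosen, $t\ge1$, the pair $z=Z_{t-1}$ is updated by

$$n_{t+1}(z)=n_t(z)+1,\qquad Q_{t+1}(z)=Q_t(z)+\frac{r(z,X_t)+\gamma Q_t(Z_t)-Q_t(z)}{n_{t+1}(z)}.\tag{2.1}$$

These are the step-sizes of CQL with the SARSA target. Writing $S_t(z)=\{1\le s<t:Z_{s-1}=z\}$, we have $n_t(z)=1+|S_t(z)|$ and

$$n_t(z)\,Q_t(z)=\sum_{s\in S_t(z)}\big[r(z,X_s)+\gamma Q_s(Z_s)\big].\tag{2.2}$$

In particular, $\|Q_t\|\le\|r\|/(1-\gamma)$. Let $N_t=\min_zn_t(z)$.

**Lemma 2.2.** *Let $\Gamma$ be communicating. There is $\sigma\in(0,1)$ such that, however the bias sets are chosen, w.p.1 $N_t\ge t^\sigma$ for all large $t$. If $\Gamma$ is uniformly recurrent, then $N_t\ge ct^{1-\kappa N}$ for some $c>0$ and all large $t$.*

**Proof** On visit $u>m$ to state $i$, all players explore and produce a given $a$ with probability $p_u^N/|\mathcal A|$, independently over $u$. Hence the first $\nu$ visits contain at least $c\nu^{1-\kappa N}-O(1)$ plays of $a$. By the law of large numbers, each possible successor of $(i,a)$ follows a fixed positive fraction of these plays, up to $O(1)$.

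By time $t$ some state has had at least $t/|\mathcal X|$ visits. Following paths of fewer than $|\mathcal X|$ transitions from it proves the first claim for any $\sigma<(1-\kappa N)^{|\mathcal X|}$. Under uniform recurrence, Lemma 2.1 shows that every state is visited at a linear rate, which gives the second claim. □

### 2.2 Learning to coordinate

The *tolerance* is $\varepsilon_t=\varepsilon(N_t)$. We assume that $\varepsilon(\cdot)$ is positive and nonincreasing, tends to zero, and satisfies

$$\varepsilon(n)\ge n^{-\beta}\quad\text{for some }\beta<1\text{ and all large }n.\tag{2.3}$$

This is weaker than the requirement $\varepsilon(n)/\sqrt{\log\log n/n}\to\infty$ of [7].

To *refresh* at time $t$ is to set, at every state,

$$D_t(i)=\mathbf{opt}^{\varepsilon_t}(i)=\{a:Q_t(i,a)\ge\max_bQ_t(i,b)-\varepsilon_t\}.$$

Between refreshes the bias sets do not change. A *refresh rule* decides deterministically from the observed trajectory when to refresh. It must refresh at time $0$, and infinitely often if $\varepsilon_t\to0$.

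Refreshing at every step is one such rule. Another is the *lazy rule*: if $\tau$ is the time of the last refresh, refresh at $t$ when

$$\|Q_t-Q_\tau\|>\varepsilon_t\quad\text{or}\quad\varepsilon_t<\varepsilon_\tau/2.$$

Postponing policy changes is a familiar device; see, for example, [2]. Under the lazy rule, the triangle inequality gives

$$Q_t(i,d)\ge\max_bQ_t(i,b)-4\varepsilon_t\qquad\text{for all }d\in D_t(i).\tag{2.4}$$

Figure 1 summarizes the algorithm.

> At each time $t$:
>
> 1. If the refresh rule requires it, recompute the bias sets.
> 2. If this is one of the first $m$ visits to $X_t$, act at random. Otherwise, on visit $\nu$, explore with probability $p_\nu$ and follow $\mathrm{BAP}_f$ with probability $1-p_\nu$.
> 3. Observe $A_t$ and enter it in the history of $X_t$.
> 4. If $t\ge1$, update the pair $Z_{t-1}$ by (2.1).
>
> *Figure 1: Coordinated SARSA, as run by each player.*

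Call a sequence of plays at a state *available* if some choice of samples and tie-breaks produces it with nobody exploring. After the first $m$ visits, an available play has conditional probability at least

$$\delta=\Big[(1-2^{-\kappa})\Big/\Big(\tbinom mK\max_k|\mathcal A^k|\Big)\Big]^N.$$

The next lemma is the path argument behind the convergence of BAP [10, 13], checked for $\mathrm{BAP}_f$.

**Lemma 2.3.** *Fix the bias set $D$ and let $\ell=2K+m$. From every history, some available sequence of $\ell$ plays leads to a history $[d]$ with $d\in D$.*

**Proof** Let $S$ be the last $K$ entries. By sampling $S$ repeatedly, the players can produce the same joint action $x$ for $K$ visits. They can then produce some $d\in D$ for $K$ visits, as follows.

- If $x\in D$, they repeat it.
- If $x$ is blank for everyone, they sample the copies of $x$ and play any $d\in D$.
- Otherwise $x\notin D$ and $d=(x^{-k},b)\in D$ for some $k$ and $b$. Player $k$ samples the copies of $x$ and plays $b$, while the others keep using $S$.

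All these samples remain in the history because $m\ge3K$. Sampling the last $K$ entries from then on yields $m$ further copies of $d$. □

Suppose the mechanism is $R$-stable for the bias sets in use. A visit $\nu>m$ to a state is *settled* if fewer than $R$ entries of its history differ from some member $d$ of its current bias set. We call $d$ the *convention*. All other visits are *unsettled*. Since $R\le m/4$, two consecutive settled visits have the same convention.

**Lemma 2.4.** *Fix a state of a communicating game. Among its first $\nu$ visits, let $U_\nu$ count the unsettled ones, and let $J_\nu$ count those at which the bias set differs from that of the preceding visit. Then, w.p.1,*

$$U_\nu\le C\Big(J_\nu+\sum_{u\le\nu}p_u^R\Big)+O(1),$$

*where $C$ depends only on $N,K,m,\kappa$ and the action sets.*

**Proof** Let $\mathcal G_u$ describe the past just before the players choose on visit $u$. For $u>m$, let $E_u$ be the event that visit $u$ is unsettled and one of the following occurs:

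- (a) the bias set changes at a visit in $(u,u+\ell]$;
- (b) it does not change, and the history at visit $u+\ell$ is $[d]$ for a member $d$ of the bias set.

By Lemma 2.3, $\mathbb P[E_u\mid\mathcal G_u]\ge\delta^\ell$ when $u$ is unsettled. By Lemma 2.1, it therefore suffices to bound the number of $u\le\nu$ for which $E_u$ occurs. Case (a) accounts for at most $\ell(J_\nu+\ell)$ of them.

In case (b), let $u'$ be the first unsettled visit after $u+\ell$, with $u'=\infty$ if there is none. Two such indices $u\le\nu$ differ by less than $\ell$ if they have the same $u'$, or if both have $u'>\nu$. So it remains to count the values $u'\le\nu$.

All visits in $[u+\ell,u')$ have convention $d$, so any other play there involves exploration. Hence either the bias set changes at $u'$, or someone explored on at least $R$ of the $m$ visits before $u'$. Call the latter event a *cluster*. Its probability given $\mathcal G_{u'-m}$ is at most $\binom mR(Np_{u'-m})^R$. Lemma 2.1 bounds the number of clusters and completes the proof. □

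**Theorem 2.5.** *Let $N$ players run coordinated SARSA in a communicating team Markov game. Assume that:*

1. *the mechanism forgives $f\ge N$ entries;*
2. *the bias sets are refreshed by the lazy rule;*
3. *either $\kappa>1/(f+1)$, or the game is uniformly recurrent.*

*Then, w.p.1, $Q_t\to Q^*$, and at each state $i$ the fraction of plays that lie in $\mathbf{opt}(i)$ tends to 1.*

*If $\kappa>1/(f+1)$ and $\varepsilon(n)\ge1/\log\log n$ for large $n$, then w.p.1 there is also an optimal pure stationary strategy profile that every non-exploring player follows from some time on.*

**Proof** Take $R=f+1$ and write $e_t=Q_t-Q^*$.

*Step 1: unsettled visits are rarer than the rarest pair.* The $n$th update of an entry changes it by $O(1/n)$, so

$$\sum_{s<t}\|Q_{s+1}-Q_s\|=O(\log t).$$

Between two consecutive refreshes up to time $t$, either the table moves by more than $\varepsilon_t$ or the tolerance halves. The number of refreshes is thus

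$$O\big(\varepsilon_t^{-1}\log t+\log(\varepsilon_0/\varepsilon_t)\big)=O(N_t^\beta\log N_t),\tag{2.5}$$

by (2.3) and Lemma 2.2.

If $\kappa R>1$, the sum $\sum_up_u^R$ is finite. If the game is uniformly recurrent, then $\sum_{u\le t}p_u^R\le\sum_{u\le t}u^{-\kappa(N+1)}$, whereas $N_t\ge ct^{1-\kappa N}$. In either case, Lemma 2.4 shows that the number of unsettled visits to all states up to time $t$ is $O(N_t^{1-\lambda})$ for some $\lambda>0$. We may assume $\lambda\le\min(\kappa,1/3)$.

*Step 2: almost all targets come from the bias set.* Call a time $s$ *stray* if $A_s\notin D_s(X_s)$. At a stray time, the visit is unsettled or someone explores.

Fix a pair $z$. The $u$th transition from $z$ to a state $j$ is at least the $u$th visit to $j$. The conditional probabilities of exploration at the times in $S_t(z)$ therefore sum to at most $N|\mathcal X|\sum_{u\le n_t(z)}p_u$. By Lemma 2.1, Step 1 and $N_t\le n_t(z)$, the set $S_t(z)$ contains $O(n_t(z)^{1-\lambda})$ stray times.

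*Step 3: the values converge.* For $s\in S_t(z)$, let $w_s=r(z,X_s)+\gamma V^*(X_s)-Q^*(z)$. By (2.2),

$$n_t(z)e_t(z)=-Q^*(z)+\sum_{s\in S_t(z)}w_s+\gamma\sum_{s\in S_t(z)}\big[Q_s(Z_s)-V^*(X_s)\big].$$

Along successive uses of $z$, the $w_s$ are independent, identically distributed, bounded and centered. Their sum is therefore $O(n_t(z)^{2/3})$. If $s$ is not stray, (2.4) gives $|Q_s(Z_s)-V^*(X_s)|\le\|e_s\|+4\varepsilon_s$. Consequently,

$$|e_t(z)|\le\frac{\gamma}{n_t(z)}\sum_{s\in S_t(z)}\big(\|e_s\|+4\varepsilon_s\big)+O\big(n_t(z)^{-\lambda}\big).\tag{2.6}$$

It follows that $\limsup\|e_t\|\le\gamma\limsup\|e_t\|$, and so $Q_t\to Q^*$.

By (2.4), eventually $D_t(i)\subseteq\mathbf{opt}(i)$ for all $i$. Unsettled visits and visits with exploration form a vanishing fraction of the visits to each state. This proves the first assertion.

*Step 4: the team settles.* Assume the additional hypotheses. Once $D_s(i)\subseteq\mathbf{opt}(i)$, a time that is not stray satisfies $Q_s(Z_s)-V^*(X_s)=e_s(Z_s)$. Thus (2.6) holds without the term $4\varepsilon_s$.

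Put $F(x)=\sup_{t\ge x}\|e_t\|$. For large $x$ and $t\ge x$, we have $n_t(z)\ge x^\sigma$. Separating the terms with $s<x^{\sigma/2}$ gives

$$F(x)\le\gamma F(x^{\sigma/2})+O(x^{-\sigma\lambda}).$$

Along $x_j=\exp((2/\sigma)^j)$, this yields $F(x_j)=O(\gamma^j)$. Hence $\|e_t\|=O((\log t)^{-\mu})$ for some $\mu>0$.

Since $N_t\le t+1$, we eventually have $2\|e_t\|\le\varepsilon_t$. Every sufficiently late refresh therefore returns exactly $\mathbf{opt}(i)$, and the bias sets change only finitely often. As $\sum_up_u^R<\infty$, Lemma 2.4 leaves only finitely many unsettled visits. After the last of them, each state $i$ keeps a single convention, which belongs to $\mathbf{opt}(i)$. □

## 3 Some counterexamples

We now show that the condition $f\ge N$ cannot be weakened when $N\ge3$, and that BAP itself also fails when $N=2$. Until Proposition 3.5, assume

$$f<N,\qquad(N,f)\ne(2,1),\qquad R=f+1.$$

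Our example is a relative of the penalty game of Claus and Boutilier [4]. Its states are $0,\dots,L$, its discount factor is $\gamma=1/4$, and each player has the actions $1,\dots,N+1$ and $*$.

Let $D(0)$ be the set of joint actions in which the players choose distinct numbers. Each member of $D(0)$ leaves one *spare* number unused. For $i\ge1$, let $D(i)=\{(1,\dots,1)\}$. Write $a^*=(*,\dots,*)$. Figure 2 gives the rewards and transitions.

| Play at state $i$ | Reward | Next state |
|---|---|---|
| a member of $D(i)$ | $0$ | $0$ |
| $a^*$, if $i=0$ | $\eta>0$ | $0$ |
| anything else (a *miss*) | $-1$ | $\min(i+1,L)$ |

*Figure 2: The game $\Gamma_{L,\eta}$.*

The game is communicating, and $a^*$ is the only optimal joint action at state $0$. The states $1,\dots,L$ serve only to make $N_t$ grow slowly, so that every tolerance satisfying (2.3) is covered.

In the *frozen process*, the players use the bias sets $D(i)$ at all times, while the table is still updated by (2.1). The law of its successive plays at state $0$ does not depend on $L$ or $\eta$.

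**Lemma 3.1.** *There is $c\in(0,1]$, independent of $L$ and $\eta$, such that w.p.1 the following hold in the frozen process for all large $\nu$. Among the first $\nu$ visits to state $0$:*

1. *at least a fraction $c$ of the plays of $a^*$ are immediately followed by a miss;*
2. *each member of $D(0)$ is played at least $c\nu$ times.*

**Proof** Start from a history $[d]$. Let one player, alone, explore and play $*$ on $R$ consecutive visits. The last $K$ entries then form a sample $S$ with $K-f-1$ copies of $d$, whose remaining entries are blank for every other player. For those players, neither (B0) nor (B1) applies to $S$, and (B2) allows the spare number of $d$.

*Claim 1 for $N\ge3$.* Let player 1 be the explorer. The following continuation is available.

- For $K$ visits, players 2 and 3 sample $S$ and both play the spare number. These $K$ entries are blank for player 1.
- For the next $K$ visits, player 1 samples those entries and plays $*$. These $K$ entries are blank for everyone else.
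- Both blocks stay in the history for $m-2K+1\ge K+2$ visits, during which every joint action is available. The team plays $a^*$, then a miss, then $K$ copies of any prescribed $d'\in D(0)$.
- The team plays $d'$ another $m$ times.

Precede this with Lemma 2.3. We obtain constants $\ell_1$ and $c_1>0$ such that, from any history at visit $u>m$,

$$\mathbb P\big[\text{the next }\ell_1\text{ plays contain }a^*\text{ followed by a miss, and lead to }[d']\ \big|\ \mathcal G_u\big]\ge c_1p_u^R.\tag{3.1}$$

Let $\Sigma_\nu=\sum_{u\le\nu}p_u^R$, which diverges because $\kappa R<1$. Each occurrence of $a^*$ followed by a miss lies in at most $\ell_1$ of the windows in (3.1). By Lemma 2.1, there are eventually at least $c_1\Sigma_\nu/(2\ell_1)$ such occurrences.

On the other hand, $a^*$ is played only on an unsettled visit or when all $N$ players explore. Lemma 2.4 with $J_\nu=0$, together with $p_u^N\le p_u^R$, eventually bounds the total number of plays of $a^*$ by a deterministic multiple of $\Sigma_\nu$. This proves the claim.

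*Claim 1 for $N=2$, $f=0$.* Suppose $a^*$ has just been played. Among the other $m-1\ge4K-1$ entries, each player can find $K-1$ in which its partner's action is the same. Add $a^*$ to form a sample. Neither (B0) nor (B1) applies, and (B2) allows at least two of the numbers $1,2,3$. Some number is thus allowed to both players, so a miss is available. Lemma 2.1 proves the claim.

*Claim 2.* Fix $d'\in D(0)$ and a large integer $j$, and let $h=2^{j\kappa R}$. On the visits $u\in[2^j,2^{j+1})$ we have $1/(2h)\le p_u^R\le1/h$. Divide these visits into blocks of length $\lceil5h\rceil$, discarding any remainder.

From any history at the start of a block, the process reaches $[d']$ within $4h$ visits with probability at least some $c_2>0$, independent of $j$. For $N\ge3$, this follows from $\lfloor h/\ell_1\rfloor$ successive applications of (3.1).

For $N=2$, first apply Lemma 2.3. A history $[d]$ persists until someone explores. With probability bounded below, this happens within $h$ visits and consists of a lone $*$ by a prescribed player. The partner can then sample $S$ and play the spare number for $K$ visits, while the explorer samples old copies of $d$. The new joint action can then fill the history. These moves arrange the six members of $D(0)$ in a cycle that can be traversed in either direction, so at most three moves lead to $[d']$.

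Once $[d']$ is reached, the union bound gives a constant $c_3\in(0,1]$ such that, with probability at least $1/2$, the next $\lfloor c_3h\rfloor$ visits contain no cluster. In that case $d'$ remains the convention and is played at least $c_3h/2$ times.

Each block thus contains $c_3h/2$ plays of $d'$ with conditional probability at least $c_2/2$. There are at least $2^{j(1-\kappa R)}/6$ blocks. By Azuma's inequality and the Borel–Cantelli lemma, at least a fraction $c_2/4$ of them succeed for all large $j$. Hence $d'$ takes a fixed positive fraction of every late dyadic interval, which proves the claim. □

**Lemma 3.2.** *There are $L$ and $\eta>0$ such that, w.p.1 in the frozen process, $\mathbf{opt}^{\varepsilon_t}(i)=D(i)$ for all $i$ and all large $t$.*

**Proof** With $c$ from Lemma 3.1, choose $\eta$, then $\lambda\in(0,\kappa]$, then $L$, so that

$$\eta=c/10,\qquad(2/c)^\lambda\le2(1-\lambda),\qquad(1-\kappa)^L<\lambda.$$

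By Lemmas 2.1 and 2.4, only $O(\nu^{1-\kappa})$ of the first $\nu$ plays at a state $i$ fall outside $D(i)$. Hence all but $O(t^{1-\kappa})$ of the first $t$ steps are spent at state $0$. Iterating the same bound along the states $1,\dots,L$ gives $N_t=O(t^{(1-\kappa)^L})$; the misses at $L$ itself are a vanishing fraction of its visits. By (2.3), $t^\lambda\varepsilon_t\to\infty$.

We first show that the members of $D(0)$ stay within the tolerance of one another. Let $\Delta_t=\max_{d\in D(0)}|Q_t(0,d)|$. For $d\in D(0)$ and large $t$, Lemma 3.1 gives $n:=n_t(0,d)\ge ct/2$. By (2.2),

$$|Q_t(0,d)|\le\frac1{4n}\sum_{s\in S_t(0,d)}\Delta_s+O(t^{-\kappa}).$$

If $\Delta_s\le Ms^{-\lambda}$ for $1\le s<t$, the first term is at most

$$\frac{Mn^{-\lambda}}{4(1-\lambda)}\le\frac M2\,t^{-\lambda}.$$

For a sufficiently large random $M$, induction therefore gives $\Delta_t\le Mt^{-\lambda}$ for all $t\ge1$. Thus $\Delta_t=o(\varepsilon_t)$.

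We now bound the other entries. The whole table lies in $[-4/3,\,4\eta/3]$. By (2.2), the value of any miss has upper limit at most $-1+\eta/3<-2/3$. At a state $i\ge1$, the member of $D(i)$ has value at least $-1/3$. This proves the lemma for $i\ge1$.

Finally, the first part of Lemma 3.1 and (2.2) give

$$\limsup_tQ_t(0,a^*)\le\eta+\frac14\Big(\frac{4\eta}3-\frac{2c}3\Big)=-\frac c{30}.\tag{3.2}$$

At state $0$, all values outside $D(0)$ are therefore eventually below a negative constant, while those inside are $o(\varepsilon_t)$. □

**Theorem 3.3.** *Let $f<N$ and $(N,f)\ne(2,1)$. For every choice of $K$, $m$, $\kappa$, tolerance and refresh rule allowed in Sections 1 and 2, there is a communicating $N$-player team Markov game in which, with positive probability:*

1. *coordinated SARSA tries every state-action pair infinitely often;*
2. *the bias sets are eventually constant and exclude the only optimal joint action of state $0$;*
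3. *$Q_t$ does not converge to $Q^*$, and the fraction of times with $A_t\in\mathbf{opt}(X_t)$ tends to $0$.*

*In particular, this holds for unmodified BAP and every $N\ge2$.*

**Proof** Use the game of Lemma 3.2. Along the frozen process, compute the bias sets that the refresh rule would have produced. W.p.1, they equal the sets $D(i)$ from some time on. Hence there are a time $T$ and a trajectory $w$ up to $T$ such that, with positive probability, the frozen process follows $w$ and the computed sets equal $D(i)$ for all $t\ge T$.

The actual algorithm also follows $w$ with positive probability, because exploration gives every joint action positive probability. The trajectory $w$ determines the table, the counts and the histories. Given $w$, we can therefore couple the two processes to agree for as long as the computed sets equal $D(i)$. With positive probability they agree forever.

The conclusions now follow from Lemma 2.2, from (3.2), and from the fact that the frozen process spends all but $O(t^{1-\kappa})$ steps playing members of $D(0)$ at state $0$. □

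**Corollary 3.4.** *Let $N\ge3$ and fix $f$, $K$ and $m$. There are an exponent $\kappa\in(0,1/N)$, a tolerance and a refresh rule for which $Q_t\to Q^*$ w.p.1 in every communicating $N$-player team Markov game if and only if $f\ge N$.*

**Proof** If $f\ge N$, apply Theorem 2.5 with $1/(N+1)<\kappa<1/N$. Otherwise apply Theorem 3.3. □

The game of Figure 2 relies on tied values, which are the situation BAP was designed for. With small samples, no ties are needed.

**Proposition 3.5.** *Let $K\le N$, and fix $\gamma\in(0,1)$ and the remaining parameters. Consider one-state games with $\mathcal A^k=\{0,1\}$, and put $d=(0,\dots,0)$ and $a^*=(1,\dots,1)$. There is $\eta>0$ with the following property. Whenever*

$$0<r(d)<r(a^*)<\eta\qquad\text{and}\qquad r(a)<-1\ \text{ for all other }a,$$

*the bias set of coordinated SARSA is eventually $\{d\}$ with positive probability.*

**Proof** Freeze the bias set at $\{d\}$, so that the mechanism is $K$-stable. Call a joint action other than $d$ and $a^*$ a miss.

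From $[d]$, let player 1 explore and play $1$ on $K$ consecutive visits. These entries are blank for all the others. Player 2 can therefore play $1$ for $K$ visits, producing entries that are blank for player 1. Then $a^*$ followed by a miss is available. Since $K\le N$, the counting after (3.1) applies with $R=K$. Eventually, at least a fraction $c\in(0,1]$ of the plays of $a^*$ are followed by a miss, where $c$ does not depend on $r$.

Set $\eta=c\gamma(1-\gamma)$ and $M=r(a^*)/(1-\gamma)<c\gamma$. No entry of the table exceeds $M$. By (2.2), each miss has upper limit at most $M-1<0$, and

$$\limsup_tQ_t(a^*)\le r(a^*)+\gamma(M-c)=M-c\gamma<0.$$

By Lemmas 2.1 and 2.4, a fraction tending to 1 of the plays of $d$ are followed by $d$. Taking upper and lower limits in (2.2) gives $Q_t(d)\to r(d)/(1-\gamma)>0$. Thus $\mathbf{opt}^{\varepsilon_t}=\{d\}$ eventually in the frozen process. The coupling in the proof of Theorem 3.3 finishes the argument. □

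## 4 Discussion

We close with four remarks.

The first concerns the obstacle suggested in [7]. In the last part of Theorem 2.5, the tolerance satisfies the condition imposed on CQL, the virtual game is eventually identified exactly, and the values are learned on-policy. These requirements are therefore compatible. To coordinate, a team needs its bias sets to change rarely, and (2.5) provides this before anything is known about the accuracy of the table.

Second, Theorem 3.3 is consistent with the convergence theorem for SARSA in [9], where the conditional probability of a greedy action tends to 1 almost surely. In our examples, plays outside the bias set have vanishing frequency overall, yet they follow a fixed fraction of the trials of $a^*$. Being greedy in frequency is not enough for an on-policy learner.

Third, the threshold is specific to the on-policy target. Replace $Q_t(Z_t)$ in (2.1) by $\max_bQ_t(X_t,b)$ and keep the lazy rule. Then $Q_t\to Q^*$ by Lemma 2.2 and the convergence of Q-learning [11]. The bound (2.5) still holds, so Lemma 2.4 gives optimal play with limiting frequency 1 for every $f\ge0$. This argument also avoids the rate $\sqrt{\log\log N_t/N_t}$ invoked in [7], which can fail for $\gamma>1/2$. With one state, one joint action and reward 1, the error is of order $t^{-(1-\gamma)}$.

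Finally, three cases are not settled here. For $N=2$, we have shown that $f=0$ fails and $f=2$ suffices, but we have not decided $f=1$. Our counterexamples cover every refresh rule, whereas our convergence proof uses the lazy one; we do not know whether $f\ge N$ suffices when the bias sets are recomputed at every step. Nor have we treated $\kappa\le1/(f+1)$ with $f\ge N$ in games that are not uniformly recurrent.
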